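\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[round]{natbib}

\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{remark}{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\B}{\mathcal{B}}
\newcommand{\tW}{\tilde{W}}

\title{Towards a Simpler Analysis of Stochastic Decentralized Learning:\\
Linear Convergence of DSBA from One Identity}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Decentralized Stochastic Backward Aggregation (DSBA) finds the root of a sum of monotone operators held by the nodes of a network. Shen et al.\ (2018) showed that it converges linearly, with a complexity that is additive in the operator condition number, the graph condition number and the local sample size. Their proof combines four lemmas and then tunes four parameters against five sign conditions. In this paper, we obtain the theorem by completing one square and adding three one-line inequalities. The proof (i) yields their rate, for their Lyapunov function and with their constants, and (ii) covers every step size below $1/(2L)$, where the original argument treats $1/(24L)$.
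\end{abstract}

\section{Introduction}
In decentralized learning, the nodes of a network fit a common model while keeping their data local and talking only to their neighbors. Suppose that each of $N$ nodes holds $q$ operators $\B_{n,i}:\R^d\to\R^d$, all $\mu$-strongly monotone and $1/L$-cocoercive. The task is to find $z^*$ with
\begin{equation}\label{eq:problem}
\sum_{n=1}^N \B_n(z^*)=0,\qquad \B_n:=\frac1q\sum_{i=1}^q\B_{n,i}.
\end{equation}
Smooth strongly convex minimization is the case where the operators are gradients. Regularized saddle point problems give examples where they are not.

The DSBA method of \citet{shen2018} uses one sampled resolvent per node and one round of communication in each iteration. Their main theorem states that a Lyapunov function contracts in expectation at every step. It gives the complexity $O((\kappa+\kappa_g+q)\log\frac1\epsilon)$, where $\kappa=L/\mu$ and $\kappa_g$ is the condition number of the graph.

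Two obstacles account for the length of their proof. First, the step is implicit, so the sampling noise is correlated with the point at which the operator is evaluated. They bound this correlation using Young's inequality and a virtual iterate for each possible sample. Second, the problem is not strongly monotone in the dual variable. They recover the dual error from the differences of consecutive iterates and the second moment of the stochastic operator. All the resulting terms must then be balanced.

We arrange the update so that these estimates are not needed. Our contributions are the following.
\begin{enumerate}
\item We give a short, self-contained proof of the theorem. The noise stays inside a square that does not involve the new iterate, so there is no correlation to bound. What is left after completing this square pays for the primal error, the dual error and the new table entries. The only probabilistic step is a mean and variance computation at the end.
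\item The same proof gives an explicit rate for every step size $0<\alpha<1/(2L)$. At the original step size $1/(24L)$, it improves the graph term of the rate by a factor $3$ and the sample size term by a factor $11/4$.
\end{enumerate}
The printed statement of the original theorem differs in three places from the statement that its authors prove. We prove the latter, and show that each of the three corrections is necessary (Remark~\ref{rem:statement}).

\section*{Notations}
For matrices, $\langle\cdot,\cdot\rangle$ and $\|\cdot\|$ are the Frobenius inner product and norm, and $\|A\|_S^2=\langle A,SA\rangle$ for $S\succcurlyeq0$. A matrix in $\R^{N\times d}$ has one row per node. The all-ones vector in $\R^N$ is $\mathbf 1$.

\section{Related Work}
\begin{table}[t]
\centering
\caption{The two analyses of DSBA. The Lyapunov function contracts by the factor $1-\delta$, and $\gamma=1/\kappa_g$ is defined in Section~\ref{sec:formulation}.}
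\label{tab:compare}
\medskip
\begin{tabular}{lcc}
\toprule
 & \citet{shen2018} & This paper\\
\midrule
Lemmas & four & one\\
Virtual iterates & $Nq$ per step & none\\
Bound on the noise--iterate correlation & needed & not needed\\
Second moment of the stochastic operator & needed & not needed\\
Parameters tuned at the end & four & none\\
Step size treated & $\alpha=\frac1{24L}$ & $0<\alpha<\frac1{2L}$\\[2pt]
$\delta$ & $\min\{\frac{\gamma}{12},\frac{\mu}{48L},\frac1{3q},\frac14\}$
 & $\min\{\frac\gamma4,\frac{\alpha\mu}2,\frac{1-2\alpha L}{q}\}$\\
\bottomrule
\end{tabular}
\end{table}

{\bf Deterministic Methods:}
DSBA takes its communication step from EXTRA \citep{shi2015a} and P-EXTRA \citep{shi2015b}. \citet{lilin2020} proved a bound for EXTRA that is additive in $\kappa$ and $\kappa_g$. \citet{as2019} and \citet[eq.~(35)]{ays2019} gave short proofs for primal--dual gradient methods, including EXTRA, by squaring the primal and dual error recursions and adding them so that the cross terms cancel. We borrow this cancellation: our identity \eqref{eq:identity} is a regrouping of theirs. Their next step uses the contraction of an explicit full gradient step, which DSBA does not take.

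{\bf Stochastic Methods:}
DSA \citep{mokhtari2016} and VR-EXTRA \citep{llf2020} combine EXTRA with explicit variance-reduced gradients, the former through the table of SAGA \citep{defazio2014}. On a single node and for gradient operators, DSBA is Point-SAGA \citep{defazio2016}. \citet{condat2024} gave a simple analysis of Point-SAGA, and \citet{sadiev2024} studied it for monotone inclusions. From the proofs of \citet{defazio2016} and \citet{condat2024} we borrow the idea of averaging the squared input of the resolvent, together with the bookkeeping for the table. Those proofs have no consensus constraint to handle. They also allow large steps and give an accelerated rate, which we do not claim on a network.

We know of no proof of the DSBA theorem other than the original one, and Table~\ref{tab:compare} compares ours with it. What we add to the two borrowed ideas is the step that joins them. We treat the dual error and the sampled operator value as a single residual, and use its square to contract both the primal and the dual error.

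\section{Preliminary}
Throughout, every $\B=\B_{n,i}$ is $\mu$-strongly monotone and $1/L$-cocoercive, with $\mu,L>0$. That is, for all $x,y\in\R^d$,
\begin{equation}\label{eq:assumption}
\langle \B(x)-\B(y),x-y\rangle\ \ge\ \max\Big\{\mu\|x-y\|^2,\ \frac1L\|\B(x)-\B(y)\|^2\Big\}.
\end{equation}
By Cauchy--Schwarz, $\B$ is $L$-Lipschitz, and hence $\mu\le L$. A Lipschitz, strongly monotone map $F$ of $\R^d$ is a bijection, since $x\mapsto x-\eta(F(x)-y)$ is a contraction for each $y$ and small $\eta>0$. Thus \eqref{eq:problem} has a unique solution, and the resolvent $(I+\alpha\B)^{-1}$ is well defined for all $\alpha>0$.

\section{Problem Formulation}\label{sec:formulation}
The nodes communicate through a mixing matrix $W\in\R^{N\times N}$ whose off-diagonal entries vanish outside the edges of the graph. As in \citet{shen2018},
\[
W=W^\top,\qquad \mathrm{null}(I-W)=\mathrm{span}\{\mathbf 1\},\qquad 0\preccurlyeq W\preccurlyeq I .
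\]
Put
\begin{equation}\label{eq:WU}
\tW:=\frac{I+W}2,\qquad U:=\Big(\frac{I-W}2\Big)^{1/2},\qquad\text{so that}\qquad \tW+U^2=I .
\end{equation}
Let $\gamma$ be the smallest nonzero eigenvalue of $U^2$, and let $\kappa_g:=1/\gamma$. Then
\begin{equation}\label{eq:gap}
\gamma\|P\|^2\le\|UP\|^2\quad\text{whenever the columns of $P$ lie in }\mathrm{range}(U)=\mathbf 1^\perp .
\end{equation}
(If $N=1$, then $U=0$ and all terms containing $\gamma$ can be omitted.)

For $Z\in\R^{N\times d}$ with rows $z_n$, let $\B(Z)$ have rows $\B_n(z_n)$. Let every row of $Z^*$ be $z^*$. By \eqref{eq:problem}, the columns of $\B(Z^*)$ lie in $\mathbf 1^\perp$. So, for a given step size $\alpha>0$, there is a unique $Q^*$ with columns in $\mathrm{range}(U)$ such that
\begin{equation}\label{eq:optimality}
UQ^*+\alpha\B(Z^*)=0;\qquad\text{also,}\quad UZ^*=0\quad\text{and}\quad \tW Z^*=Z^* .
\end{equation}

\section{Decentralized Stochastic Backward Aggregation}
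We recall the method of \citet{shen2018}. Node $n$ keeps an iterate $z_n^t$, which is row $n$ of $Z^t$, and a table $\phi^t_{n,1},\dots,\phi^t_{n,q}$. It starts from $z_n^0=z^0$ and $\phi^0_{n,i}=\B_{n,i}(z^0)$. At time $t$ it draws $i_n^t$ uniformly from $\{1,\dots,q\}$, independently of the earlier iterations, and forms
\[
\hat\B_n^t(z):=\B_{n,i_n^t}(z)-\phi^t_{n,i_n^t}+\frac1q\sum_{i=1}^q\phi^t_{n,i}.
\]
With $\hat\B^t(Z)$ defined row by row, the iterates are given by
\begin{equation}\label{eq:dsba}
\begin{aligned}
Z^1&=WZ^0-\alpha\hat\B^0(Z^1),\\
Z^{t+1}&=2\tW Z^t-\tW Z^{t-1}-\alpha\big(\hat\B^t(Z^{t+1})-\hat\B^{t-1}(Z^t)\big),\qquad t\ge1 .
\end{aligned}
\end{equation}
Node $n$ solves its row for $z_n^{t+1}$ with one evaluation of the resolvent of $\alpha\B_{n,i_n^t}$. It then overwrites entry $i_n^t$ of its table with $\B_{n,i_n^t}(z_n^{t+1})$ and keeps the other entries.

In terms of the dual variable $Q^t:=\sum_{k=0}^tUZ^k$, the method reads
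\begin{equation}\label{eq:primaldual}
Z^{t+1}+UQ^t+\alpha\hat\B^t(Z^{t+1})=\tW Z^t,\qquad t\ge0 .
\end{equation}
Indeed, by \eqref{eq:WU}, the first line of \eqref{eq:dsba} is the case $t=0$ of \eqref{eq:primaldual}, and the second line is the difference of the cases $t$ and $t-1$.

\section{Convergence Analysis}
We first bound one step of DSBA for an arbitrary outcome of the sampling, and then average. Denote the primal, dual and table errors by
\[
A^t:=Z^t-Z^*,\qquad P^t:=Q^t-Q^*,\qquad e^t_{n,i}:=\phi^t_{n,i}-\B_{n,i}(z^*).
\]
For a fixed $t$, let $G$ and $\Xi$ be the matrices with rows
\[
g_n:=\B_{n,i_n^t}(z_n^{t+1})-\B_{n,i_n^t}(z^*),\qquad
\xi_n:=e^t_{n,i_n^t}-\frac1q\sum_{i=1}^qe^t_{n,i}.
\]
Thus $G$ holds the errors of the new table entries, $\Xi$ is the sampling noise, and
\begin{equation}\label{eq:split}
\hat\B^t(Z^{t+1})-\B(Z^*)=G-\Xi .
\end{equation}

\begin{lemma}\label{lem:step}
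Let $0<\alpha\le1/(2L)$ and $V:=\tW A^t+\alpha\Xi$. For every outcome of the sampling,
\begin{equation}\label{eq:step}
\|A^{t+1}\|_{\tW}^2+\|P^{t+1}\|^2+\frac{\alpha}{2L}\|G\|^2
\ \le\ \Big(1-\frac{\alpha\mu}2\Big)\|V\|^2+\Big(1-\frac\gamma4\Big)\|P^t\|^2 .
\end{equation}
\end{lemma}
\begin{proof}
See Section~\ref{app:lemma}.
\end{proof}

The right side of \eqref{eq:step} does not contain the new iterate, so its expectation is easy to compute. This leads to a contraction of the Lyapunov function of \citet{shen2018},
\begin{equation}\label{eq:H}
H^t:=\|Z^t-Z^*\|_{\tW}^2+\|Q^t-Q^*\|^2+cD^t,\qquad
D^t:=\frac2q\sum_{n=1}^N\sum_{i=1}^q\|e^t_{n,i}\|^2 .
\end{equation}
We write $\E_t$ for the expectation conditional on the samples drawn before iteration $t$.

\begin{theorem}\label{thm:main}
Let every $\B_{n,i}$ be $\mu$-strongly monotone and $1/L$-cocoercive. Run DSBA with $0<\alpha<1/(2L)$, and set $c=q\alpha/(4L)$. Then, for all $t\ge0$,
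\begin{equation}\label{eq:main}
\E_t[H^{t+1}]\le(1-\delta)H^t,\qquad
\delta:=\min\Big\{\frac\gamma4,\ \frac{\alpha\mu}2,\ \frac{1-2\alpha L}q\Big\}.
\end{equation}
In particular, for $\alpha=1/(24L)$ we have $c=q/(96L^2)$ and
\begin{equation}\label{eq:original}
\E[H^{t+1}]\le\Big(1-\min\Big\{\frac\gamma{12},\frac\mu{48L},\frac1{3q},\frac14\Big\}\Big)\E[H^t].
\end{equation}
\end{theorem}
\begin{proof}
See Section~\ref{app:theorem}.
\end{proof}

Since $\tW\succcurlyeq I/2$, iterating \eqref{eq:main} gives
\[
\tfrac12\,\E\|Z^t-Z^*\|^2\le\E\|Z^t-Z^*\|^2_{\tW}\le(1-\delta)^tH^0 .
\]
For any fixed value of $\alpha L\in(0,\frac12)$, the right side is at most $\epsilon H^0$ after $O((\kappa+\kappa_g+q)\log\frac1\epsilon)$ iterations. For example, $\alpha=1/(3L)$ gives $1/\delta=\max\{4\kappa_g,6\kappa,3q\}$.

\begin{remark}\label{rem:statement}
Inequality \eqref{eq:original} is the main theorem of \citet{shen2018}, in the form proved in their supplementary material. Their main text differs from that form in three places.
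\begin{enumerate}
\item[(a)] It asserts \eqref{eq:original} for $\alpha\le1/(24L)$, while the proof sets $\alpha=1/(24L)$. For smaller steps the rate has to depend on $\alpha$, as it does in \eqref{eq:main}.
\item[(b)] Its definition of $H^t$ has $\|U(Q^t-Q^*)\|^2$ as the dual term. The proof, and the bound displayed after their theorem, use $\|Q^t-Q^*\|^2$.
\item[(c)] It introduces $U$ as $(I-W)^{1/2}$. The proof, which is also where $\gamma$ is defined, uses $U^2=\tW-W=(I-W)/2$.
\end{enumerate}
Section~\ref{app:examples} shows that in each case the version in the main text makes the assertion false.
\end{remark}

\section{Conclusion}
We proved the linear convergence of DSBA from a single identity, which holds for every outcome of the sampling. Keeping the noise apart from the new iterate removes the correlation and second moment estimates of the original analysis. The argument retains the original Lyapunov function and rate, and extends the guarantee to all step sizes below $1/(2L)$.

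\section{Supplementary Material}

\subsection{Proof of Lemma~\ref{lem:step}}\label{app:lemma}
Put $R:=UP^t+\alpha G$ and $s:=\alpha\langle A^{t+1},G\rangle$. By \eqref{eq:optimality}, \eqref{eq:primaldual}, \eqref{eq:split} and the definition of $Q^t$,
\[
A^{t+1}+R=V,\qquad P^{t+1}=P^t+UA^{t+1}.
\]
Expand $\|P^{t+1}\|^2$, use $\tW+U^2=I$ and $UP^t=R-\alpha G$, and complete the square:
\begin{equation}\label{eq:identity}
\begin{aligned}
\|A^{t+1}\|_{\tW}^2+\|P^{t+1}\|^2
&=\|A^{t+1}\|^2+2\langle A^{t+1},R-\alpha G\rangle+\|P^t\|^2\\
&=\|V\|^2+\|P^t\|^2-\big(\|R\|^2+2s\big).
\end{aligned}
\end{equation}
Assumption \eqref{eq:assumption}, applied row by row, gives $\alpha\mu\|A^{t+1}\|^2\le s$ and $\frac\alpha L\|G\|^2\le s$. The columns of $Q^t$ and $Q^*$ lie in $\mathrm{range}(U)$, so \eqref{eq:gap} applies to $P^t$. Using $\|a\pm b\|^2\le2\|a\|^2+2\|b\|^2$ and $\alpha\mu\le\alpha L\le\frac12$, we get
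\begin{align*}
\tfrac{\alpha\mu}2\|V\|^2&\le\alpha\mu\|R\|^2+\alpha\mu\|A^{t+1}\|^2\le\tfrac12\|R\|^2+s,\\
\tfrac\gamma4\|P^t\|^2&\le\tfrac14\|R-\alpha G\|^2\le\tfrac12\|R\|^2+\tfrac{\alpha^2}2\|G\|^2\le\tfrac12\|R\|^2+\tfrac s2,\\
\tfrac\alpha{2L}\|G\|^2&\le\tfrac s2 .
\end{align*}
The right sides sum to $\|R\|^2+2s$. Adding the three lines to \eqref{eq:identity} therefore gives \eqref{eq:step}. \qed

\subsection{Proof of Theorem~\ref{thm:main}}\label{app:theorem}
Uniform sampling gives $\E_t\sum_n\|e^t_{n,i_n^t}\|^2=D^t/2$. The vector $\xi_n$ is $e^t_{n,i_n^t}$ minus its conditional mean, so $\E_t\Xi=0$ and $\E_t\|\Xi\|^2\le D^t/2$. The table update replaces $e^t_{n,i_n^t}$ by $g_n$. Since $\tW^2\preccurlyeq\tW$, it follows that
\[
\E_t\|V\|^2\le\|A^t\|^2_{\tW}+\frac{\alpha^2}2D^t,\qquad
\E_tD^{t+1}=\Big(1-\frac1q\Big)D^t+\frac2q\,\E_t\|G\|^2 .
\]
Take $\E_t$ in \eqref{eq:step} and add $(1-\frac1q)cD^t$ to both sides. Because $\frac\alpha{2L}=\frac{2c}q$ and $\frac{\alpha^2}2=\frac{2\alpha L}q\,c$, we obtain
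\[
\E_t[H^{t+1}]\le\Big(1-\frac{\alpha\mu}2\Big)\|A^t\|_{\tW}^2+\Big(1-\frac\gamma4\Big)\|P^t\|^2+\Big(1-\frac{1-2\alpha L}q\Big)cD^t\le(1-\delta)H^t .
\]
This is \eqref{eq:main}. For $\alpha=1/(24L)$ we have $\delta=\min\{\frac\gamma4,\frac\mu{48L},\frac{11}{12q}\}$, and taking full expectations gives \eqref{eq:original}. \qed

\subsection{Examples for Remark~\ref{rem:statement}}\label{app:examples}
These examples play no part in the proof. Take $N=2$, $q=d=1$ and
\[
\B_1(z)=z+b,\qquad \B_2(z)=z-b,\qquad W=\begin{bmatrix}0.9&0.1\\0.1&0.9\end{bmatrix}.
\]
The method is then deterministic, with $\mu=L=1$, $z^*=0$ and $\gamma=0.1$. The vector $v=(1,-1)^\top$ satisfies $U^2v=\gamma v$.

(a) Let $b=0$ and $z^0=1$. Then $Z^t=(1+\alpha)^{-t}\mathbf 1$, $Q^t=Q^*=0$ and $D^t=2\|Z^t\|^2$. Hence $H^{t+1}=(1+\alpha)^{-2}H^t$ for every $c>0$. This factor tends to $1$ as $\alpha\to0$, so \eqref{eq:original} fails for small $\alpha$.

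(b) Let $b=1$, $z^0=0$ and $\alpha=1/24$. Then $A^0=0$, $D^0=0$ and $UP^0=\alpha v$. One step gives $A^1=-0.96\,\alpha v$ and $UP^1=0.904\,\alpha v$. With $\|UP^t\|^2$ in place of $\|P^t\|^2$ in \eqref{eq:H}, we would have $H^1/H^0\ge0.9\cdot0.96^2+0.904^2>1$.

(c) Keep the data of (b), so that $Q^t\to Q^*\ne0$ by Theorem~\ref{thm:main}. Replacing $U$ by $\sqrt2\,U$ leaves the iterates \eqref{eq:dsba} unchanged, but it turns $Q^t$ into $\sqrt2\,Q^t$ and $Q^*$ into $Q^*/\sqrt2$. The dual error would then tend to $Q^*/\sqrt2$, a nonzero vector in $\mathrm{range}(U)$. So $H^t$ would not tend to zero, with either form of the dual term.

\end{document}
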